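# The Exact Price of Non-Interaction in One-Bit Mean Estimation, and Subquadratic Overparametrization for ALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) show that precommitted one-bit queries estimate a mean at the adaptive minimax rate, up to an unspecified constant. We determine that constant for finite variance and fixed confidence. With $z=\Phi^{-1}(1-\delta/2)$, the non-adaptive sample complexity is
$$
(1+o(1))\,\frac{z^2\sigma^2}{\epsilon^2}\Big[\log\frac\sigma\epsilon+(C_*-1)\log\min\Big\{\frac\lambda\sigma,\frac\sigma\epsilon\Big\}\Big]+O\Big(\log\frac\lambda\sigma\Big).
$$
Here $C_*$ is given by a variational problem over periodic subsets of the line, and $1.56<C_*<2.6$. A second round of queries removes the term containing $C_*$. Interaction is therefore necessary for asymptotic optimality.

We also strengthen the tensor recovery theorem of the same paper, which uses $\widetilde\Theta(r^{5/3})$ components and nearly orthogonal factors. For smoothed tensors with arbitrary base factors, least-squares solves reach zero loss with $2r-1$ components, and no finitely terminating arithmetic method can use fewer. Three unmodified parallel ALS iterations reach any prescribed accuracy with $O(r^{3/2})$ components, from a structured random start that is independent of the tensor.

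## 1 Introduction

In one-bit mean estimation, a learner sees each sample only through the answer to one yes-or-no query. Lau and Scarlett (2026b) asked whether fixing all queries in advance increases the sample complexity. Zhang et al. (2026) prove that the increase is at most a constant factor. This is one of their two full-scope solutions to COLT 2026 open problems.

An order bound does not say whether feedback saves a vanishing fraction of the samples or most of them. It also does not identify the best queries. To settle these points one needs a lower bound that distinguishes precommitted from adaptive protocols, even though both may use arbitrary measurable sets. We prove such a bound in the finite-variance case and construct a matching protocol.

We then turn to the recovery theorem of Zhang et al. for overparametrized tensor decomposition, whose structural assumptions they leave as an open barrier.

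**Contributions.**

1. We replace the order-optimal finite-variance bound by matching first-order upper and lower bounds, for every prior range $\lambda$ (Theorem 1).
2. We show that for wide prior ranges, precommitment costs at least 56% more samples than a two-round protocol (Corollary 2).
3. We remove the geometric assumptions from tensor recovery and reduce the number of components to $2r-1$, the exact threshold for finite termination (Theorem 3). For unmodified ALS updates we obtain $O(r^{3/2})$ (Theorem 4).

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the settings and theorems, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 Related Work

### 2.1 One-bit mean estimation

Lau and Scarlett (2026a) found the adaptive minimax rate, including the necessary factor $\log(\sigma/\epsilon)$ under finite variance. Miao (2026), Zhang et al. (2026) and Lau and Scarlett (2026c) attain this rate without interaction, up to constants. Miao's continuous mixture of shifted grids is the closest predecessor of our protocol. Our unbiasedness identity is a form of Calderón's reproducing formula.

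Kipnis and Duchi (2022) study efficiency losses of non-adaptive quantizers in parametric location models. Our lower bound is nonparametric and allows all measurable queries. Its testing step follows the local method of Le Cam. The new step reduces an arbitrary query to a periodic one.

### 2.2 Overparametrized tensor decomposition

Arvanitakis, Srinivas and Vijayaraghavan (2025) prove that randomly initialized parallel alternating least squares (ALS) succeeds with $O(r^2)$ components. Zhang et al. (2026) use $\Theta(r^{5/3}\log^{5/2}r)$ components in a procedure that adds power iteration, certification and clustering. They require nearly orthogonal factors, nearly equal weights and large ambient dimension.

Jennrich's algorithm (Harshman, 1970) uses only $r$ components but requires an eigendecomposition. Our methods use only least-squares solves. They adapt the interpolation method of Toom (1963). Our converse adapts the $2r-1$ lower bound for multiplication in field extensions (Fiduccia and Zalcstein, 1977; Winograd, 1977).

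## 3 What Does Precommitment Cost in One-Bit Mean Estimation?

> **Open question.** Can a non-adaptive protocol match the adaptive sample complexity up to a factor $1+o(1)$? If not, what is its optimal leading constant?

**Formalized setting and preliminaries.** The learner observes $\mathbf 1\{X_i\in A_i\}$ for $i\le n$. A protocol is *non-adaptive* if the measurable sets $A_i$ are chosen, possibly at random, independently of the samples. It is $(\epsilon,\delta)$-accurate if $\Pr(|\hat\mu-\mu|>\epsilon)\le\delta$ for every admissible law. Let $N_{\rm na}$ be the least $n$ for which an accurate non-adaptive protocol exists. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

For $A\subset\mathbb R$, put
$$
B_x=\{t:\mathbf 1_A(x+t)\ne\mathbf 1_A(x)\},\qquad k_w(t)=\frac{2wt-w^2}{|t|^3}.
$$
A *pattern* is a periodic set with finitely many intervals in each period. For a pattern $A$ and a point $x$ that is not an endpoint, define
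$$
a(x)=\int_{B_x}\frac{t\,dt}{|t|^3},\qquad b(x)=\int_{B_x}\frac{dt}{|t|^3},\qquad j_A(x)=\frac{a(x)^2}{b(x)}=\sup_{w\in\mathbb R}\int_{B_x}k_w,
$$
with $0/0=0$. Let $J(A)$ be the mean of $j_A$ over a period. It is invariant under dilation of $A$. Set
$$
J_*=\sup_{A\text{ a pattern}}J(A),\qquad C_*=2/J_*.
$$

**Technical assumptions.**

**Assumption 1 (Finite variance).** The samples are i.i.d., with mean $\mu\in[-\lambda,\lambda]$ and variance at most $\sigma^2$. The numbers $\lambda\ge\sigma>0$ are known.

**Assumption 2 (Fixed confidence).** The level $\delta\in(0,1/2)$ is fixed, $z=\Phi^{-1}(1-\delta/2)$, and $\epsilon/\sigma\to0$.

**Main theory.**

**Theorem 1 (Sharp non-adaptive sample complexity).** *Under Assumptions 1–2, let*
$$
n_*=\frac{z^2\sigma^2}{\epsilon^2}\Big[\log\frac\sigma\epsilon+(C_*-1)\log\min\Big\{\frac\lambda\sigma,\frac\sigma\epsilon\Big\}\Big].
$$
*Uniformly in $\lambda\ge\sigma$,*
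$$
(1-o(1))\,n_*\le N_{\rm na}\le(1+o(1))\,n_*+O(\log(\lambda/\sigma)).
$$
*Moreover, $1.56<C_*<2.6$.*

**Corollary 2 (Interaction is necessary).** *A two-round protocol is $(\epsilon,\delta)$-accurate with*
$$
(1+o(1))\,z^2(\sigma/\epsilon)^2\log(\sigma/\epsilon)+O(\log(\lambda/\sigma))
$$
*samples. If $\lambda\ge\sigma^2/\epsilon$ and $\log(\lambda/\sigma)=O(\sigma^2/\epsilon^2)$, every non-adaptive protocol needs at least $C_*-o(1)$ times as many.*

**Discussion.** The order bounds depend on the prior range only through an additive $\log(\lambda/\sigma)$. Theorem 1 shows that the range also enters the leading term. Each scale between $\sigma$ and $\sigma^2/\epsilon$ must be probed for outliers. A scale above $\lambda$ can be probed by a fixed threshold. A scale below $\lambda$ needs a query that works at every possible location, and it costs $C_*$ times as much.

**Technical role and remaining barrier.** The hard laws have tail density proportional to $|t|^{-3}$. The quantity $j_A(x)$ is proportional to the Fisher information of the query $A$ when such a law is centered at $x$. The same quantity determines the variance of our estimator. This agreement uses the scale invariance of the second-moment constraint, and we do not determine the constants for other moment orders.

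## 4 How Many Components Do Least-Squares Methods Need?

> **Open question** (Arvanitakis et al., 2026). Can an iterative method with $k=o(r^2)$ components fit a smoothed rank-$r$ tensor to relative error $\epsilon$ in $\operatorname{poly}(n,r,\log(1/\epsilon))$ time?

**Formalized setting and preliminaries.** Let $T=\sum_{j=1}^r a_j\otimes b_j\otimes c_j$ have factor matrices $A,B,C\in\mathbb R^{n\times r}$. Its contraction with $w$ in the third mode is $T[w]=A\operatorname{diag}(C^\top w)B^\top$. The loss of $X,Y,Z\in\mathbb R^{n\times k}$ is $\|T-\sum_i x_i\otimes y_i\otimes z_i\|_F^2$.

Write $\mathsf X(Y,Z)$, $\mathsf Y(X,Z)$ and $\mathsf Z(X,Y)$ for the minimum-norm least-squares updates. Parallel ALS is
$$
(X^{t+1},Y^{t+1},Z^{t+1})=\big(\mathsf X(Y^t,Z^t),\mathsf Y(X^t,Z^t),\mathsf Z(X^t,Y^t)\big).
$$
The *shifted method* draws independent standard Gaussian vectors $u,v,w,w'$. For $i=1,\dots,2r-1$ it sets
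$$
x_i=T[w']\,T[w+iw']^\dagger u,\qquad y_i=T[w']^\top\big(T[w+iw']^\top\big)^\dagger v,
$$
and it then returns $(X,Y,\mathsf Z(X,Y))$.

A *rational algorithm* uses the entries of $T$, finitely many real constants and an independent random tape. It halts after finitely many arithmetic operations and comparisons. Examples are the shifted method and any finite run of ALS or gradient descent.

**Technical assumptions.**

**Assumption 3 (Smoothing only).** We have $n\ge r\ge2$. Each factor column is an arbitrary deterministic vector plus independent $\mathcal N(0,\rho^2I_n/n)$ noise, where $0<\rho\le1$.

**Main theory.**

**Theorem 3 (Exact threshold for finite termination).** *Under Assumption 3, the shifted method has zero loss almost surely. Every rational algorithm with $k\le2r-2$ has positive loss almost surely.*

**Theorem 4 (Unmodified ALS).** *Let Assumption 3 hold, with $r$ larger than an absolute constant and all base entries at most $\kappa\ge2$ in absolute value. Let $\epsilon,\delta\in(0,1)$. For some $k=(14+o(1))r^{3/2}$, there is an initialization law, depending only on $(n,r,\kappa,\rho,\epsilon,\delta)$, such that $(X^2,Y^2,Z^3)$ has loss at most $\epsilon^2\|T\|_F^2$ with probability at least $1-\delta$. The arithmetic work is polynomial in $n$ and $\log(\kappa/(\rho\epsilon\delta))$.*

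**Discussion.** Both theorems allow arbitrary base geometry, arbitrary weights and every dimension $n\ge r$. Theorem 4 answers the displayed question using ALS updates alone.

**Technical role and remaining barrier.** Polynomial interpolation places every $a_j\otimes b_j$ in the span of a few products of resolvent vectors. The shifted method computes such vectors directly. In Theorem 4, two ALS iterations approximate them. The initialization that achieves this is structured, depends on $\epsilon$, and contains exponentially small parameters. We make no claim about i.i.d. Gaussian starts or fixed-precision arithmetic.

## 5 Conclusion and Discussions

Under finite variance, precommitment preserves the order of the one-bit sample complexity but changes its leading constant. We characterize this constant and bound it, but we do not know a closed form. In particular, we do not know whether the square wave is an optimal pattern. For tensors, it remains to close the gap between $r$ and $r^{3/2}$ for ALS with a data-independent start, and to understand Gaussian initialization.

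## Appendix A: Proofs for Section 3

Normalize $\sigma=1$. Put $\Lambda=\log(1/\epsilon)$ and $\lambda_0=\min\{\lambda,1/\epsilon\}$. We use the following result for a pilot estimate.

**Fact** (Zhang et al., 2026). There are absolute constants $c_0,C_0>0$ such that, for $\lambda\ge1$, $0<\epsilon\le c_0$ and $0<\delta<1/2$,
$$
N_{\rm na}\le C_0\big[\log\lambda+\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)\big].
$$

### A.1 Bounds on the constant

**Lemma A.1.** *For a pattern $A$, let $\varphi=2\cdot\mathbf 1_A-1$, and let $\operatorname{Var}\varphi\le1$ be its variance over a period. Then*
$$
J(A)\le\Big(\frac{64\log2}{27}\operatorname{Var}\varphi\Big)^{1/2}.
$$
*Also $J_*>0.77$. Hence $1.56<C_*<2.6$.*

*Proof.* Fix $x$ and put
$$
f(t)=\mathbf 1_{B_x}(t)-\mathbf 1_{B_x}(-t),\qquad F(y)=\int_0^yf,\qquad Q(x)=\int_0^\infty \frac{F(y)^2}{y^3}\,dy.
$$
We claim that $j_A(x)\le(64Q(x)/27)^{1/2}$. Dilating or reflecting $B_x$ does not change $Q(x)$, so it suffices to bound $\int_{B_x}k_1$.

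The function $k_1$ is maximal at $3/4$. For $t>0$ let $\bar k(t)=k_1(\max\{t,3/4\})$. Then $k_1(t)\le\bar k(t)$ and $k_1(-t)\le-\bar k(t)$. Integration by parts and Cauchy–Schwarz give
$$
\int_{B_x}k_1\le\int_0^\infty\bar kf=\int_{3/4}^\infty\Big(\frac4{y^3}-\frac3{y^4}\Big)F(y)\,dy\le\Big(\frac{64}{27}Q(x)\Big)^{1/2}.
$$
Now $f(t)=-\varphi(x)[\varphi(x+t)-\varphi(x-t)]/2$. By Parseval's identity, the mean of $Q$ over a period is
$$
\sum_{\xi\ne0}|\hat\varphi(\xi)|^2\int_0^\infty\frac{(1-\cos\xi y)^2}{\xi^2y^3}\,dy=(\log2)\operatorname{Var}\varphi,
$$
where we used $\int_0^\infty y^{-3}\sin^4y\,dy=\log2$. Jensen's inequality proves the upper bound.

For the lower bound, take $A=\bigcup_{m\in\mathbb Z}[2m,2m+1)$. At distance $s$ from the next endpoint on the right,
$$
a=\sum_{m\ge0}(-1)^m\Big[\frac1{m+s}-\frac1{m+1-s}\Big],\qquad b=\frac12\sum_{m\ge0}(-1)^m\Big[\frac1{(m+s)^2}+\frac1{(m+1-s)^2}\Big].
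$$
Take $w(s)=\sin2\pi s$. The sine integral satisfies $\operatorname{Si}(2\pi)=1.41815\ldots$ and $\operatorname{Si}(4\pi)=1.49216\ldots$. Both series below alternate with decreasing terms, so
$$
\int_0^1wa=2\sum_{m\ge0}(-1)^m\int_m^{m+1}\frac{\sin2\pi y}{y}\,dy\ge4\operatorname{Si}(2\pi)-2\operatorname{Si}(4\pi)>2.688,
$$
$$
\int_0^1w^2b=\sum_{m\ge0}(-1)^m\int_m^{m+1}\frac{\sin^22\pi y}{y^2}\,dy\le2\pi\operatorname{Si}(4\pi)<9.376.
$$
Cauchy–Schwarz gives $J(A)\ge2.688^2/9.376>0.77$. ∎

### A.2 The upper bound

**Reproducing identities.** Fix $\eta>0$. Choose a 1-periodic pattern $A$ and a number $d>0$. Let $w=a/b$ at points at distance at least $d$ from all endpoints, and $w=0$ elsewhere. Then $w$ is bounded. For suitable $A$ and $d$,
$$
\int_0^1wa=\int_0^1w^2b=\frac2{C'},\qquad C_*\le C'\le C_*+\eta.
$$
Implicit constants in the refinement analysis may depend on these choices.

For independent uniform $U\in[0,1)$ and $S\in\{\pm1\}$, let
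$$
g(u)=\mathbb E\big[Sw(U)\mathbf 1\{Su\in B_U\}\big],\qquad v(u)=\mathbb E\big[w(U)^2\mathbf 1\{Su\in B_U\}\big].
$$
Both functions are bounded and vanish on $(-d,d)$. The first is odd and the second is even. Fubini's theorem gives $\int_0^\infty g(u)u^{-2}du=\int_0^\infty v(u)u^{-3}du=1/C'$. Therefore, for all real $t$,
$$
C'\int_0^\infty g(t/h)\,dh=t,\qquad C'\int_0^\infty v(t/h)\,h\,dh=t^2.\tag{1}
$$

Set $K=\Lambda^{1/4}$ and $h_1=K\lambda_0/d$. The scales above $h_1$ contribute
$$
G(t):=C'\int_{h_1}^\infty g(t/h)\,dh=C't\int_0^{|t|/h_1}\frac{g(u)}{u^2}\,du.
$$
The function $G$ is odd and $O(1)$-Lipschitz, and it vanishes for $|t|\le K\lambda_0$. Differentiating gives $G'(t)=1+O(K\lambda_0/|t|)$ almost everywhere.

**Protocol.** By the Fact, $O(\log\lambda+K^2\log^2K)$ precommitted queries give a point $c\in[-\lambda,\lambda]$ with $|c-\mu|\le1/K$, except with probability $1/K$. Condition on such a value of $c$. Only the decoder will use it. For a fresh sample put $t=X-c$, so that $\mathbb Et^2\le1+K^{-2}$.

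Let $m(h)$ be $h$ clipped to $[1/K,1/(K\epsilon)]$. Let $\tilde m(h)=m(h)/K$ for $h\le K^2\lambda$, and $\tilde m(h)=m(h)$ otherwise. For each further sample, independently draw $U$, $S$, and a pair consisting of a query type and a scale $h$:

- *Periodic type.* The density is $C'/(Nm(h))$ on $(0,h_1]$. The bit is $Y=\mathbf 1_A(U+SX/h)$. With $U'=U+Sc/h$, the decoder forms
$$W=Nm(h)\,S\,w(U')\,\mathbf 1\{Y\ne\mathbf 1_A(U')\}.$$
- *Threshold type*, used only if $\lambda\le1/\epsilon$. The density is $1/(N\tilde m(h))$ on $[K\lambda/2,K/\epsilon]$. The bit is $Y=\mathbf 1\{SX>h\}$, and the decoder forms
$$W=2N\tilde m(h)\,S\,G'(h-Sc)\,Y.$$

The number $N$ makes the total mass one. Since $1/m(h)\le\min\{K,1/h\}+K\epsilon$,
$$
N\le N_0+O(K^3)=(1+o(1))N_0,\qquad N_0:=\Lambda+(C'-1)\log\lambda_0.
$$
The output is $c$ plus the average of $n=\lceil(1+\eta)z^2N_0/\epsilon^2\rceil$ values of $W$.

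**Bias.** Given $(S,h)$, the point $U'$ is uniform modulo one. Also $Y\ne\mathbf 1_A(U')$ exactly when $St/h\in B_{U'}$. By (1), the periodic type contributes $t-G(t)$ to $\mathbb E[W\mid t]$.

In the threshold type, only $S=\operatorname{sign}t$ contributes, and the contribution is $S\,G(\min\{|t|,K/\epsilon-Sc\})$. If this type is absent, then $G$ vanishes for $|t|\le K/\epsilon$.

In both cases, $\mathbb E[W\mid t]-t$ vanishes for $|t|\le K/(2\epsilon)$ and is always $O(|t|)$. The bias is therefore $O(\epsilon\,\mathbb Et^2/K)=o(\epsilon)$.

**Variance.** There are three contributions to $\mathbb E[W^2\mid t]$.

1. The periodic type contributes $C'N\int_0^{h_1}m(h)v(t/h)\,dh$. By (1) this is at most $N(t^2+O(K^{-2}))$. It is also $O(Nh_1^2)$.
2. Thresholds with $h\le K^2\lambda$ contribute $O(Nt^2/K)$.
3. Thresholds with $h>K^2\lambda$ contribute at most $(1+O(1/K))Nt^2$. They contribute only if $|t|\ge K^2\lambda/2$, and in that case the first contribution is $O(Nt^2/K^2)$.

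Hence $s^2:=\operatorname{Var}W\le(1+o(1))N_0$. Moreover $|W|=O(\Lambda/(K\epsilon))$.

If $s^2\le\Lambda/K$, Chebyshev's inequality gives failure probability $o(1)$. Otherwise the Berry–Esseen error is $O(\|W\|_\infty/(s\sqrt n))=O(K^{-1/2})$. In either case the total failure probability is at most $2\Phi(-z\sqrt{1+\eta})+o(1)<\delta$, uniformly over the class. Letting $\eta\to0$ proves the upper bound. ∎

### A.3 From arbitrary queries to patterns

Let $A$ be any measurable set and $x\in[-\lambda,\lambda]$. Define $\tilde a,\tilde b,\tilde j$ as $a,b,j_A$, with $B_x$ replaced by
$$
\tilde B=B_x\cap\{1\le|t|\le1/\epsilon\}.
$$
Put $\rho=\rho(x)=\tilde b^{-1/2}$. Points with $\tilde b=0$ contribute nothing below. We have $\tilde j\le2$, since $\int(k_w)_+=2$ for $w\ne0$. For every $y>0$,
$$
\int_{\tilde B\cap\{|t|\le y\}}\frac{dt}{t^2}\le\frac y{\rho^2},\qquad\int_{|t|>y}\frac{dt}{t^2}=\frac2y.\tag{2}
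$$
In particular $\int_{\tilde B}t^{-2}dt\le3/\rho$. Given $R>1$, call $x$ *fine* if $R\le\rho\le\lambda_0/R$.

**Lemma A.2.** *Suppose $\lambda\ge R^2$. There is a random pattern $A'$ whose expected density equals the density of $A$ in $[-\lambda,\lambda]$, such that for uniform $x\in[-\lambda,\lambda]$,*
$$
\mathbb E_x\big[\tilde j(x)\mathbf 1\{x\text{ is fine}\}\big]\le\mathbb EJ(A')+O(R^{-1/4}).
$$

*Proof.* We may assume that $R$ is large. Partition $[-\lambda,\lambda)$ into cells of equal length $\ell\in[R^{1/4},2R^{1/4}]$. Give each cell the value of $\mathbf 1_A$ at an independent uniform point of that cell. Extend periodically to obtain $A'$.

Points within $\lambda_0/\sqrt R$ of $\pm\lambda$ contribute $O(R^{-1/2})$. Fix any other fine $x$. Put $w=\tilde a/\tilde b$, so that $|w|\le3\rho$ and $\tilde j=\int_{\tilde B}k_w$. Split the cells into three groups according to the displacement $t$ from $x$.

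*Near cells* meet $\{|t|\le\sqrt R\}$, and so lie in $\{|t|\le3\sqrt R\}$. By (2) and $k_w\le2|w|/t^2$, they contribute at most $18/\sqrt R$ to $\int_{\tilde B}k_w$. The measure of $B_x$ in these cells is at most $2+(3\sqrt R)^3/\rho^2\le3$. So the event $\mathcal E$ that all near cells receive the value $\mathbf 1_A(x)$ has probability at least $1-3/\ell$.

*Far cells* are those not contained in $\{|t|\le\lambda_0/\sqrt R\}$. On them $|t|\ge\rho\sqrt R/2$, so the integral of $|k_w|$ over all far cells is $O(R^{-1/2})$.

*Middle cells* are the rest. They lie in $[-\lambda,\lambda]$, and $B_x=\tilde B$ on them. Let $L$ be the integral of $k_w$ over the middle cells whose value differs from $\mathbf 1_A(x)$. Then $\mathbb EL$ is the integral of the cell average of $k_w$ over the middle part of $\tilde B$. On each middle cell, $t$ varies by a factor $1+O(R^{-1/4})$. Replacing the cell average by $k_w$ therefore changes this integral by at most
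$$
O(R^{-1/4})\int_{\tilde B}\Big(\frac{|w|}{t^2}+\frac{w^2}{|t|^3}\Big)dt=O(R^{-1/4}).
$$

Thus $\mathbb EL\ge\tilde j-O(R^{-1/4})$. We always have $j_{A'}(x)\ge0$, and on $\mathcal E$ we have $j_{A'}(x)\ge L-O(R^{-1/2})$. Since $\mathcal E$ and $L$ are independent, $\mathbb Ej_{A'}(x)\ge\tilde j-O(R^{-1/4})$. Averaging over $x$ finishes the proof. ∎

### A.4 The lower bound

It suffices to treat sequences along which $\log\lambda_0/\Lambda\to\vartheta\in[0,1]$. Put $V=\vartheta C_*+1-\vartheta$. We must show that $n\ge(1-o(1))z^2V\Lambda/\epsilon^2$.

**Hard laws.** Let $\psi(t)=C_*/V$ if $\log|t|\le\vartheta\Lambda$, and $\psi(t)=1/V$ otherwise. Define
$$
p(t)=\frac{\psi(t)}{2\Lambda|t|^3}\mathbf 1\{1\le|t|\le1/\epsilon\}.
$$
Then $\int t^2p=1$ and $\int p=O(1/\Lambda)$.

Fix $\eta>0$. Choose $\eta'>0$ and a Lipschitz function $\chi_0:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and within $2\eta'$ of $\{0,\vartheta,1\}$. Put $\chi(t)=\chi_0(\log|t|/\Lambda)$. We make these choices so that $\bar\chi:=\int t^2\chi p\ge1-\eta$. The value $\bar\chi$ does not depend on $\epsilon$.

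Fix an integer $M$ and let $\tau=2(1+\eta)\epsilon/\bar\chi$. For $1\le l\le M$, let $D_{x,l}$ be the law of $x+t$, where $t$ has density $(1+l\tau\chi(t)t)p(t)$ away from zero and its remaining mass at zero. Since $|l\tau\chi(t)t|=o(1)$ uniformly, this is a probability law. Its variance is at most one and its mean is $x+2l(1+\eta)\epsilon$. All $M$ laws are admissible for all but an $o(1)$ fraction of $x\in[-\lambda,\lambda]$.

**Information in one bit.** Under $D_{x,l}$, the answer to the query $A$ differs from $\mathbf 1_A(x)$ with probability $q+l\tau\Delta$, where
$$
q=\int_{\tilde B}p,\qquad\Delta=\int_{\tilde B}t\chi p.
$$
We claim that, uniformly in $A$,
$$
\mathbb E_x[\Delta^2/q]\le\frac{1+o(1)}{V\Lambda}.\tag{3}
$$

The function $\psi\chi$ is $O(1/\Lambda)$-Lipschitz in $\log|t|$, so it equals $\psi(\rho)\chi(\rho)+o(1)$ for $\rho/\Lambda\le|t|\le\Lambda\rho$. Bounding the other values of $t$ by (2) gives
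$$
2\Lambda\rho\Delta=\psi(\rho)\chi(\rho)\rho\tilde a+o(1).
$$
We always have $2\Lambda\rho^2q\ge1/V$. If $\chi(\rho)\ne0$, then $\psi(t)\ge\psi(\rho)$ for $|t|\le\Lambda\rho$, so $2\Lambda\rho^2q\ge\psi(\rho)(1-\Lambda^{-2})$.

Let $R=\epsilon^{-\eta'}$, and call $x$ *coarse* if $\rho\ge\lambda R$. If $\chi(\rho)\ne0$, then either $x$ is fine and $\psi(\rho)=C_*/V$, or $x$ is coarse and $\psi(\rho)=1/V$. Using $\tilde j\le2$ in the second case,
$$
2\Lambda\frac{\Delta^2}q\le\frac{C_*}V\,\tilde j\,\mathbf 1\{x\text{ is fine}\}+\frac2V\,\mathbf 1\{x\text{ is coarse}\}+o(1).
$$

If no point is fine, (3) follows at once. Otherwise $\lambda\ge R^2$ and Lemma A.2 applies. If no point is coarse, (3) then follows from $C_*J_*=2$.

Finally, suppose that there are fine points and that some $x_0$ is coarse. The subset of $[-\lambda,\lambda]$ where $\mathbf 1_A\ne\mathbf 1_A(x_0)$ has measure at most $2+(2\lambda)^3/(\lambda R)^2=o(\lambda)$. Hence $\mathbb E\operatorname{Var}(2\cdot\mathbf 1_{A'}-1)=o(1)$. By Lemmas A.1 and A.2, the fine points contribute $o(1)$, and (3) holds again.

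**Testing.** Condition on $x$ and on the $n$ queries, and put $I=\sum_i\Delta_i^2/q_i$. The bits are independent. Compare $D_{x,l+1}$ with $D_{x,l}$, and write the likelihood ratio of bit $i$ as $1+\xi_i$. Under $D_{x,l}$,
$$
\mathbb E\xi_i=0,\qquad\max_i\|\xi_i\|_\infty=o(1),\qquad\sum_i\mathbb E\xi_i^2=(1+o(1))\tau^2I.
$$
Along any sequence with $\tau^2I\to s^2<\infty$, Lindeberg's theorem and the expansion of $\log(1+\xi_i)$ show that the log-likelihood ratio tends to $\mathcal N(-s^2/2,s^2)$. The least sum of the two testing errors is $\mathbb E\min\{1,\prod_i(1+\xi_i)\}$, which then tends to $2\Phi(-s/2)$. Consequently this sum is at least
$$
2\Phi(-\tau\sqrt I/2)-o(1),
$$
uniformly, since the bound is trivial when $\tau^2I\to\infty$.

Consecutive means are more than $2\epsilon$ apart. Apply the bound to the $M-1$ tests that compare $\hat\mu$ with their midpoints. For each law, the errors of its two adjacent tests are disjoint failures of the estimator. Now average over $x$ and over the queries, which are independent of $x$. Since $I\mapsto\Phi(-\tau\sqrt I/2)$ is convex,
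$$
\delta\ge\Big(1-\frac1M\Big)\,2\Phi\Big(-\frac\tau2\sqrt{\mathbb EI}\Big)-o(1).
$$
By (3), $\mathbb EI\le(1+o(1))n/(V\Lambda)$. Letting $\epsilon\to0$, then $M\to\infty$ and $\eta\to0$, proves the lower bound and Theorem 1. ∎

*Proof of Corollary 2.* In the first round, use the Fact to locate $\mu$ within $\sigma$, with failure probability $\eta$. Recenter, and apply Theorem 1 with $\lambda=\sigma$ and confidence parameter $\delta-\eta$. Then let $\eta\to0$. The comparison follows from the lower bound in Theorem 1. ∎

## Appendix B: Proofs for Section 4

### B.1 Interpolation and finite termination

For distinct reals $\lambda_1,\dots,\lambda_r$, let $R(\theta)=\operatorname{diag}(1/(\theta-\lambda_j))$. Call $U\in\mathbb R^{r\times p}$ *$d$-interpolating* if
$$
q\mapsto\big((Uq(\lambda_j))_j\big)_{j\le r}
$$
maps the $\mathbb R^p$-valued polynomials of degree at most $d$ onto $\mathbb R^r$. Nonzero row scalings preserve this property.

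If $p(d+1)\ge r$, almost every $U$ is $d$-interpolating. Indeed, this is a full-rank condition, and it holds for the indicator matrix of a partition of the rows into $p$ groups of size at most $d+1$.

**Lemma B.1.** *Let $U,V$ be $d$-interpolating, and suppose no $\lambda_j$ lies in $\{1,\dots,2d+1\}$. Then every $e_j\otimes e_j$ lies in*
$$
\sum_{i=1}^{2d+1}\operatorname{range}(R(i)U)\otimes\operatorname{range}(R(i)V).
$$

*Proof.* Choose $q$ with $(Uq(\lambda_l))_l=\mathbf 1\{l=j\}$ for all $l$. All poles of $x(\theta)=(\theta-\lambda_j)R(\theta)Uq(\theta)$ cancel. So $x$ is a polynomial of degree at most $d$, and $x(\lambda_j)=e_j$. Define $y$ from $V$ in the same way. The polynomial $x\otimes y$ has degree at most $2d$, so its value at $\lambda_j$ is a linear combination of its values at $1,\dots,2d+1$. ∎

*Proof of Theorem 3.* Almost surely $A,B,C$ have full column rank, and the numbers $\lambda_j=-\langle c_j,w\rangle/\langle c_j,w'\rangle$ are distinct nonintegers. Then
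$$
x_i=AR(i)A^\dagger u,\qquad y_i=BR(i)B^\dagger v.
$$
The vectors $A^\dagger u$ and $B^\dagger v$ almost surely have no zero entry, so they are $(r-1)$-interpolating. By Lemma B.1, the span of the $x_i\otimes y_i$ contains every $a_j\otimes b_j$. The final solve therefore has zero loss.

For the converse, condition on the random tape. Let $\mathbb F$ be the countable field generated by the tape and the constants. The output lies in the field $\mathbb F(T)$ generated over $\mathbb F$ by the entries of $T$. Almost surely the entries of $A,B,C$ are algebraically independent over $\mathbb F$. Each permutation of the $r$ components then defines an automorphism of $\mathbb F(A,B,C)$ that fixes $\mathbb F(T)$.

Suppose the output has zero loss. The map $w\mapsto T[w]$ has rank $r$. Hence $k\ge r$, and some $w\in\mathbb F(T)^n$ orthogonal to $z_1,\dots,z_{r-1}$ has $T[w]\ne0$. Some $\langle c_j,w\rangle$ is then nonzero. The automorphisms show that all of them are nonzero. Thus
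$$
r=\operatorname{rank}T[w]\le k-(r-1).\qquad∎
$$

### B.2 The initialization for Theorem 4

We first record the effect of an update on a block design. Dual bases are taken within the span of the given vectors.

**Lemma B.2.** *Suppose the columns form groups of size $r$. In group $t$, suppose that all columns of $Z$ equal $\zeta_t$, and that the columns of $Y$ form $WG_t$. Here $W\in\mathbb R^{n\times r}$ has rank $r$, each $G_t$ is invertible, and the $\zeta_t$ are independent with dual basis $\zeta_t^*$. Then the tensors $y_i\otimes z_i$ are independent, and group $t$ of $\mathsf X(Y,Z)$ is*
$$
T[\zeta_t^*]\,(W^\dagger)^\top G_t^{-\top}.
$$

*Proof.* These tensors form a basis of $\operatorname{range}W\otimes\operatorname{span}\{\zeta_t\}$. Its dual basis consists of the tensors $((W^\dagger)^\top G_t^{-\top}e_m)\otimes\zeta_t^*$. Least-squares coefficients are the contractions of $T$ with the dual basis. ∎

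From now on, coordinates are numbered from zero. Set
$$
p=\lfloor\sqrt{r-1}\rfloor,\quad d=\lceil r/p\rceil-1,\quad H=7(2d+1),\quad k=Hr,\quad s=\lfloor r/2\rfloor,\quad s'=r-s.
$$
Then $k=(14+o(1))r^{3/2}$. For large $r$ we have $r\ge7H$ and $s'-H\ge\lceil r/3\rceil$.

**Two partitions of the columns.** Columns are indexed by $(g,m)$ with $0\le m<r$. Here $g=(i,h)\in\{1,\dots,2d+1\}\times\mathbb Z_7$ is the *bundle* of the column, and $i$ is its *level*.

Split $\{0,\dots,r-1\}$ into sets $I_0,I_1,I_3$ of size at most $\lceil r/3\rceil$. This divides each bundle into three *cells*. Assign cell $I_e$ of bundle $(i,h)$ to the *batch* $(i,h+e)$. Every batch has $r$ columns. The six nonzero differences of $\{0,1,3\}$ are distinct modulo 7. So in the three batches meeting a given bundle, the other six cells come from six distinct other bundles. We also number the bundles, and the batches, by $0,\dots,H-1$.

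**Vectors.** Take $P_g\in\mathbb R^{r\times s}$ and $Q_g\in\mathbb R^{r\times s'}$. Fix column $s'-H+g$ of $Q_g$ to be $y_*:=e_{s'}$. All other entries are independent standard Gaussians. Put
$$
u_{g,m}=P_g(1,m,\dots,m^{s-1})^\top,\qquad v_{g,m}=Q_g(1,m,\dots,m^{s'-1})^\top.
$$
Their tensor product has degree at most $r-2$ in $m$. With $\nu_m=(-1)^m\binom{r-1}m$, we therefore have
$$
\sum_m\nu_m\,u_{g,m}\otimes v_{g,m}=0.\tag{4}
$$
Solving a Vandermonde system gives rationals $\mu_{g,m}$, of polynomial bit length and independent of $Q_g$, with $\sum_m\mu_{g,m}v_{g,m}=y_*$. Let $\Pi:\mathbb R^r\to\mathbb R^p$ keep the first $p$ coordinates.

**Lemma B.3.** *The following hold almost surely.*

*(a) In each batch, the $u$'s form a basis of $\mathbb R^r$, and so do the $v$'s. Denote the dual vectors by $u^*_{g,m}$ and $v^*_{g,m}$.*

*(b) In each bundle, the $u^*$'s form a basis, and so do the $v^*$'s. Denote the dual vectors by $\hat u_{g,m}$ and $\hat v_{g,m}$.*

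*(c) In each bundle, the tensors $\Pi\hat u_{g,m}\otimes\Pi\hat v_{g,m}$ span $\mathbb R^p\otimes\mathbb R^p$.*

*(d) The $k$ tensors $u_{g,m}\otimes v_{g,m}$ for $m\ge1$ and $e_{r-1-g}\otimes y_*$, over all $g$, are independent.*

*Proof.* Each claim is a full-rank condition on a matrix that is rational in the free entries. One example for each therefore suffices.

(a) The vectors in any one cell of a bundle can be prescribed arbitrarily. This uses only the first $\lceil r/3\rceil$ columns of $P_g$ and $Q_g$, which are free. The three cells of a batch come from different bundles, so (a) follows.

(b) The duals of a cell span the orthogonal complement of the other two cells in its batch. For a fixed bundle, these six other cells can be prescribed independently. Give each cell of type $I_{e'}$ the coordinate vectors indexed by $I_{e'}$, and choose the fixed bundle generically. The three complements are the coordinate subspaces indexed by $I_0,I_1,I_3$. They are independent.

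(c) Start from an instance of (a) and (b). Replace all $P_g,Q_g$ by $LP_g,L'Q_g$, where $L,L'$ are invertible and $L'y_*=y_*$. This replaces $\hat u,\hat v$ by $L\hat u,L'\hat v$. Since $p^2\le r-1$, some $p^2$ of the $\hat v_{g,m}$ are independent together with $y_*$. For these indices, choose linear maps $L,L'$ that make the projected pairs run through all pairs of coordinate vectors. A small perturbation makes the maps invertible and keeps $L'y_*=y_*$.

(d) Take $P_ge_a=e_{a+g}$ and $Q_ge_c=e_{c+H-g}$. This respects the fixed column. By Vandermonde inversion, the $r-1$ tensors of bundle $g$ span the same space as
$$
\sum_{a+c=l}e_{a+g}\otimes e_{c+H-g},\qquad0\le l\le r-2.
$$
This matrix lies on antidiagonal $l+H$. For fixed $l$, different bundles have row supports that are distinct translates of one interval. So all these matrices are independent. The tensors $e_{r-1-g}\otimes y_*$ lie on distinct antidiagonals beyond $r-2+H$. ∎

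**The starting point.** Let $\alpha,\beta,\gamma>0$. Let $E:\mathbb R^r\to\mathbb R^n$ be the coordinate embedding, and let $\Gamma=\operatorname{diag}(I_p,\gamma I_{r-p})$. For a bundle $g$, and for a batch $t$ of level $i$, put
$$
f_g=e_{r-1}+\beta e_{r-1-g}\in\mathbb R^r,\qquad\omega_t=e_H+i\,e_{H+1}+\beta e_t\in\mathbb R^n.
$$
Let $(\zeta_t)$ be the dual basis of $(\omega_t)$. If column $(g,m)$ is in batch $t$, initialize
$$
x^0_{g,m}=E\Gamma\Big(u_{g,m}+\alpha\frac{\mu_{g,m}}{\nu_m}f_g\Big),\qquad y^0_{g,m}=E\Gamma v_{g,m},\qquad z^0_{g,m}=\zeta_t.
$$

### B.3 Proof of Theorem 4

Let $\xi$ collect the entries of $A,B,C$ and the free entries of all $P_g,Q_g$. We first show that, for almost every $\xi$, the final loss tends to zero when $\alpha\to0$, then $\beta\to0$, and then $\gamma\to0$. We use repeatedly that least-squares solutions are continuous at designs of full column rank.

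**First iteration: $X$ and $Y$.** The matrices $A_0=E^\top A$ and $B_0=E^\top B$ are invertible. Apply Lemma B.2, and its analogue for $\mathsf Y$, to the batches. As $\alpha\to0$,
$$
x^1_{g,m}\to A\operatorname{diag}(C^\top\omega_t)B_0^\top\Gamma^{-1}v^*_{g,m},\qquad y^1_{g,m}\to B\operatorname{diag}(C^\top\omega_t)A_0^\top\Gamma^{-1}u^*_{g,m}.\tag{5}
$$
Put $D=\operatorname{diag}(C^\top e_{H+1})$ and $\lambda_j=-\langle c_j,e_H\rangle/\langle c_j,e_{H+1}\rangle$. These $\lambda_j$ are distinct nonintegers. As $\beta\to0$, the diagonal matrix in (5) tends to $DR(i)^{-1}$.

**First iteration: $Z$.** In each bundle, replace the design vector with $m=0$ by
$$
\alpha^{-1}\sum_m\nu_m\,x^0_{g,m}\otimes y^0_{g,m}=E\Gamma f_g\otimes E\Gamma y_*.
$$
The equality follows from (4). This replacement preserves the span. By Lemma B.3(d), the new design has full column rank at $\alpha=0$, so its least-squares coefficients converge. Let $\bar z_g\in\mathbb R^n$ be the limiting coefficient of the new vector. Changing back to the original basis gives
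$$
(\alpha/\nu_m)\,z^1_{g,m}\to\bar z_g.\tag{6}
$$
Thus the columns of $Z^1$ become parallel within each bundle.

Let $\tilde z_g$ be the corresponding coefficients when every $f_g$ is replaced by $e_{r-1-g}$. They do not depend on $\beta$. They have the form $\sum_j(a_j^\top M_gb_j)c_j$, where the matrices $M_g$ are linearly independent and do not depend on $T$. Rank-one matrices span all matrices and $H\le r$, so the $\tilde z_g$ are generically independent. The definition of $f_g$ then shows that the $\bar z_g$ are independent, with dual basis
$$
\bar z_g^*=\tilde z_0^*+\beta\tilde z_g^*.\tag{7}
$$

The vector $w(\gamma)=C^\top\tilde z_0^*$ is nonzero, because $\tilde z_0^*$ is a nonzero vector in $\operatorname{range}C$. Its entries are rational in $(\xi,\gamma)$, and permuting the components of $T$ permutes them. They therefore have the same order $o$ at $\gamma=0$. For almost every $\xi$, the limit $\bar w=\lim_{\gamma\to0}\gamma^{-o}w(\gamma)$ has no zero entry.

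**Second iteration.** Rescale $Z^1$ as in (6) and let $\alpha\to0$. By (5) and Lemma B.3(b), Lemma B.2 applies to the bundles for small $\beta>0$. It applies with $W=B$ for the $X$ update, and with $W=A$ for the $Y$ update. Now let $\beta\to0$ and use (7). The rescaled columns of $X^2$ and $Y^2$ tend to
$$
A\,R(i)\operatorname{diag}(w(\gamma))D^{-1}A_0^{-1}\Gamma\hat u_{g,m},\qquad B\,R(i)\operatorname{diag}(w(\gamma))D^{-1}B_0^{-1}\Gamma\hat v_{g,m}.
$$
Divide by $\gamma^o$ and let $\gamma\to0$. The limits are $AR(i)U\,\Pi\hat u_{g,m}$ and $BR(i)V\,\Pi\hat v_{g,m}$, where
$$
U=\operatorname{diag}(\bar w)D^{-1}A_0^{-1}\Pi^\top,\qquad V=\operatorname{diag}(\bar w)D^{-1}B_0^{-1}\Pi^\top.
$$
These are nonzero row scalings of generic matrices, so they are $d$-interpolating.

**Third iteration.** By Lemmas B.3(c) and B.1, the products of the limiting columns span a space containing every $a_j\otimes b_j$. The minimum of the loss over $Z$ is invariant under nonzero rescaling of the columns of $X$ and $Y$. It is also upper semicontinuous in $(X,Y)$, being an infimum of continuous functions. Hence the loss of $(X^2,Y^2,Z^3)$ has iterated limit zero.

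**Choice of the parameters.** The designs defining $X^1,Y^1,Z^1,X^2,Y^2$ generically have full column rank, as shown above. For the last solve, select a maximal set of design columns that is independent over the field of rational functions. Applying Cramer's rule to these systems gives
$$
\frac{\text{final loss}}{T_{000}^2}=\frac{\mathcal P(\xi,\alpha,\beta,\gamma)}{\mathcal Q(\xi,\alpha,\beta,\gamma)}
$$
with integer polynomials $\mathcal P,\mathcal Q$. We include $T_{000}$ and the numerators of all Gram determinants as factors of $\mathcal Q$. The identity then holds whenever $\mathcal Q\ne0$. Only a bounded number of nested determinants, each of polynomial size, occur. Thus for some $N=n^{O(1)}$, both polynomials have degree at most $N$ and sum of absolute coefficients at most $2^N$.

Order the exponents of $(\alpha,\beta,\gamma)$ lexicographically. The iterated limit shows that every exponent in $\mathcal P$ exceeds the least exponent in $\mathcal Q$. The substitution
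$$
\gamma=\tau,\qquad\beta=\tau^{N+1},\qquad\alpha=\tau^{(N+1)^2}
$$
preserves this strict order. Let $\mathcal Q_0(\xi)$ be the coefficient of the least monomial of $\mathcal Q$. If $\|\xi\|_\infty\le M$, $M\ge1$ and $\tau\le1$, then
$$
\frac{\text{final loss}}{\|T\|_F^2}\le\frac{\tau(2M)^N}{|\mathcal Q_0(\xi)|-\tau(2M)^N},\tag{8}
$$
provided the denominator is positive.

The entries of $\xi$ are independent Gaussians with densities at most $L=\sqrt n/\rho$. With probability at least $1-\delta/2$, they are all bounded by $M=\kappa+O(\sqrt{\log(n/\delta)})$. Also, for $0<y\le1$,
$$
\Pr\big(|\mathcal Q_0(\xi)|<y^N\big)\le2LNy.
$$
To see this, factor $\mathcal Q_0$ in its last variable. That variable is within $y$ of any given complex root with probability at most $2Ly$. Then induct on the leading coefficient, which is again a nonzero integer polynomial.

Take $y=\delta/(4LN)$ and $\tau=\tfrac12\epsilon^2(y/(2M))^N$. With probability at least $1-\delta$, the right side of (8) is at most $\epsilon^2$. The logarithms of $1/\alpha,1/\beta,1/\gamma$ are polynomial in $n$ and $\log(\kappa/(\rho\epsilon\delta))$. The initialization and the three iterations therefore take polynomial work. ∎
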